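# INFEASIBILITY DETECTORS AND EXACT LINEAR PROGRAMMING IN TIME NEARLY LINEAR IN THE NUMBER OF DIGITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods take a number of iterations proportional to the number of digits at stake, and they compute with numbers of that length. Their bit complexity is therefore quadratic in the number of digits. We remove the second factor for linear, second-order cone and semidefinite programs with integer data and linearly independent equations.

Let $n$ be the dimension, $\nu$ the barrier parameter, $\ell$ the bit length of the entries, $L=O(n(\ell+\log n))$, and $\omega$ an admissible exponent for matrix multiplication. If the problem is strictly primal or dual infeasible with margin $\rho$, we find an exact certificate in $\tilde O(n^\omega\sqrt\nu\,(L+\ln\frac1\rho))$ bit operations. The exponent of $\ln\frac1\rho$ is optimal for certificates written as binary fractions. The same bound, with $\ln\frac R\epsilon$ in place of $\ln\frac1\rho$, gives an $\epsilon$-solution whenever there is an optimal pair of size $R$ with no duality gap.

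Linear programs are solved exactly in $\tilde O(n^{\omega+1/2}L)$ bit operations. With the solver of Ghadiri, Peng and Vempala as a subroutine, this becomes $\tilde O(n^{2.38}L)$.

## 1 Introduction

Nesterov, Todd and Ye [19] showed how to treat a conic problem without knowing whether it is feasible. Extending the self-dual model of [28], they follow the central path of a shifted homogeneous set. For a strictly infeasible problem with infeasibility measure $\rho$, they obtain an exact certificate in $O(\sqrt\nu\ln\frac\nu\rho)$ iterations.

This count is linear in $\ln\frac1\rho$, but the running time is not. The iterates approach the boundary of the cone, and the working precision also grows to order $\ln\frac1\rho$. See Cucker and Peña [5] for polyhedral systems, and de Klerk and Vallentin [12] for semidefinite programming in the Turing model.

The same square is familiar in linear programming. Karmarkar's method [11] performs $O(n^{3.5}L)$ operations on $O(L)$-bit numbers. The factor depending on $n$ has since been reduced to about the cost of a matrix multiplication [4, 2]. Ghadiri, Peng and Vempala [8] carried this improvement over to bit operations, but their bound still contains the product of two logarithms.

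As far as we know, every bound for general linear programming that is polynomial in the dimension is at least quadratic in the length of the entries. The known ways around the square are restricted:

- The methods of Tardos [25] and of Vavasis and Ye [26] remove the dependence of the operation count on $b$ and $c$, but not on $A$.
- Megiddo's method [15] is not polynomial in the dimension.
- Iterative refinement [9] calls a low-precision solver, but updates long residuals after each call.
- Superlinear convergence (see [17] for a recent account) begins at a point that depends on the instance.

In this paper we show that the growth of precision need cost only logarithmic factors. We work with products of half-lines, second-order cones and real semidefinite cones, with integer data and independent equations. There are three results.

1. For every such instance, feasible or not, a point near the central path of [19] with parameter $\mu$ can be computed in $\tilde O(n^\omega(\sqrt\nu\ln\mu+L))$ bit operations (Theorem 2). Up to logarithms and the initial term $n^\omega L$, this is the number of *arithmetic* operations of a dense short-step method.
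2. Exact certificates for strictly infeasible problems, and $\epsilon$-solutions for solvable ones, are found in time nearly linear in $\ln\frac1\rho$ and $\ln\frac1\epsilon$ (Theorem 3). We assume neither nondegeneracy nor strict complementarity.
3. Exact linear programming reduces to $\tilde O(L)$ linear programs that have $O(\log n)$-bit data and are solved to inverse polynomial accuracy, plus $\tilde O(n^\omega L)$ bit operations (Theorem 4). With [8], the total is $\tilde O(n^{2.38}L)$.

In particular, linear programming takes $\mathrm{poly}(n)\cdot\tilde O(\ell)$ time. This is the form of running time one would expect from a strongly polynomial algorithm. Our method is not strongly polynomial, since its number of arithmetic operations grows with $\ell$. Nor does it certify weak infeasibility.

The starting point is that the shifted set of [19] reproduces itself. If a cone automorphism moves the current point to the identity, the result is a set of the same kind, whatever the feasibility status of the data. We describe this set by an orthogonal matrix and a short vector. The next $k$ steps can then be chosen from the first $O(k\log n)$ bits of the description. To make $k$ steps, we make $k/2$ steps on truncated data, apply the accumulated automorphism once, and make the remaining steps on truncated data again.

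This recursion is that of the fast Euclidean algorithm of Lehmer, Knuth and Schönhage [14, 13, 22], which was extended to lattice reduction in [20]. Scaling by automorphisms is standard [18, 3], and Sturm [24] keeps the scaling in product form to avoid cancellation. Our short step is a rational variant of Permenter's geodesic step [21], and the orthogonal description is Minty's parametrization [16]. What we add is a combination of these tools in which most steps never see a long number.

Section 2 recalls the shifted set. Section 3 studies its description under scaling, and Section 4 gives the recursion. Section 5 supplies two step rules. Detectors are treated in Section 6 and linear programming in Section 7.

## 2 The shifted problem

Let $K\subset R^n$ be a product of half-lines, second-order cones and cones of real positive semidefinite matrices. The coordinates of a symmetric matrix are its entries on and above the diagonal.

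We use Jordan-algebraic notation [7]. Thus $e$ is the identity, $\langle x,s\rangle$ is the trace inner product, $\operatorname{tr}x=\langle e,x\rangle$, and $x\succeq s$ means $x-s\in K$. Every $x$ has $\nu\le n$ real eigenvalues, and $\|x\|^2$ is the sum of their squares. This norm is within a factor $\sqrt2$ of the Euclidean norm of the coordinates. Linear maps carry the operator norm.

For $g\in\operatorname{int}K$, let $Q(g)$ be the quadratic representation. On a matrix block, $Q(g)x=gxg$. We use the following standard facts.

- $Q(g)$ is a self-adjoint automorphism of $K$ with spectrum in $[\lambda_{\min}(g)^2,\lambda_{\max}(g)^2]$. Its matrix entries are integer quadratic forms in the coordinates of $g$.
- If $g$ and $x$ are functions of the same element, then $Q(g)x=g^2x$.
- If $\Gamma$ is a product of maps $Q(g)$, then $(\Gamma x)^{-1}=\Gamma^{-*}x^{-1}$ for $x\in\operatorname{int}K$.
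- For $x\in\operatorname{int}K$ and $u\in K$ we have $u\preceq\langle x^{-1},u\rangle x$.

Consider the pair

$$
\text{(P)}\quad\min\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\qquad
\text{(D)}\quad\max\{\langle b,y\rangle:\ A^*y+s=c,\ s\in K\},
$$

where $Ax=(\langle a_i,x\rangle)_{i=1}^m$. The following assumption is in force throughout.

**Assumption 1** *The vectors $a_1,\dots,a_m$ are linearly independent. All coordinates of $a_i$, $b$ and $c$ are integers of absolute value less than $2^\ell$.*

Put

$$
N:=n+1,\qquad\bar\nu:=\nu+1,\qquad L:=N(\ell+\lceil\log_2N\rceil).
$$

Write $\bar K:=K\times R_+$, $\bar x:=(x;\tau)$, $\bar s:=(s;\kappa)$ and $\bar e:=(e;1)$. The shifted set $\mathcal F$ of [19], started at $(0,\bar e,\bar e)$, consists of the points $(y,\bar x,\bar s)$ with $\bar x,\bar s\in\bar K$ and

$$
\begin{aligned}
Ax-\tau b&=Ae-b,\\
A^*y+s-\tau c&=e-c,\\
\langle c,x\rangle-\langle b,y\rangle+\kappa&=\langle c,e\rangle+1 .
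\end{aligned}\tag{2.1}
$$

A *recession direction* is a solution of the homogeneous version of (2.1) with $\bar x,\bar s\in\bar K$. Substitution shows that every solution of the homogeneous equations satisfies

$$
\langle\Delta\bar x,\Delta\bar s\rangle=0.\tag{2.2}
$$

The central path is given by $\bar s=\mu\bar x^{-1}$ and is followed towards $\mu=\infty$. We need only a one-sided version of this equation.

**Definition 1** *A point of $\mathcal F$ with $\bar x,\bar s\in\operatorname{int}\bar K$ is a $\mu$-point if $\bar s\succeq\mu\bar x^{-1}$ and $\bar x\succeq\mu\bar s^{-1}$.*

**Lemma 1** *Every point of $\mathcal F$ satisfies $\operatorname{tr}\bar x+\operatorname{tr}\bar s=\langle\bar x,\bar s\rangle+\bar\nu$. If it is a $\mu$-point, and $(y^*,\bar x^*,\bar s^*)$ is a recession direction with $R:=\operatorname{tr}\bar x^*+\operatorname{tr}\bar s^*>0$, then*

$$
\langle\bar s,\bar x^*\rangle+\langle\bar s^*,\bar x\rangle=R,\qquad
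\bar x\succeq\frac\mu R\,\bar x^*,\qquad\bar s\succeq\frac\mu R\,\bar s^*.\tag{2.3}
$$

**Proof:**
The two equalities are those of [19, Lemma 1]. They follow by applying (2.2) and its polarization to $(\bar x-\bar e,\bar s-\bar e)$. Next, $\mu\langle\bar x^{-1},\bar x^*\rangle\le\langle\bar s,\bar x^*\rangle\le R$, so $\bar x^*\preceq(R/\mu)\bar x$. The argument for $\bar s$ is the same. □

We now fix the model of computation. We count bit operations and use fast integer multiplication. The notation $\tilde O(t)$ means $t\,(\log t)^{O(1)}$. The constant $\omega$ is either 3 or any smaller number exceeding the exponent of matrix multiplication, for example 2.38.

A *$p$-approximation* of a real array is an array of integer multiples of $2^{-p}$ that differs from it by at most $2^{-p}$ in each entry. For $p'<p$, rounding turns a $p$-approximation into a $p'$-approximation.

We use three known facts about matrices of order $O(N)$.

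**(A1)** Matrices with $\beta$-bit dyadic entries can be multiplied exactly in $\tilde O(N^\omega\beta)$ bit operations.

**(A2)** Let $X$ have $O(p+\beta)$-bit dyadic entries and satisfy $\|X\|,\|X^{-1}\|\le2^\beta$. Then a $p$-approximation of $X^{-1}$ can be found in $\tilde O(N^\omega(p+\beta))$ bit operations. Indeed, recursive block inversion of the positive definite matrix $X^TX$ loses only $(\beta+\log N)(\log N)^{O(1)}$ bits [6].

**(A3)** For an integer matrix with $O(\ell+\log N)$-bit entries, a maximal nonsingular submatrix, its determinant and its adjugate can be found exactly in $\tilde O(N^\omega L)$ bit operations [23]. By Hadamard's inequality, all minors have absolute value at most $2^{O(L)}$.

## 3 Skew sets and scalings

In Sections 3–5 we work in $R^N$ with the cone $\bar K$. We drop the bars from $\bar x$, $\bar s$ and $\bar e$, except when referring to points of $\mathcal F$.

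Call an $N$-dimensional affine subspace $\mathcal M\subset R^N\times R^N$ a *skew set* if $\langle x-x',s-s'\rangle=0$ for all $(x,s),(x',s')\in\mathcal M$. A direction of such a set satisfies

$$
\|\Delta x+\Delta s\|^2=\|\Delta x\|^2+\|\Delta s\|^2=\|\Delta x-\Delta s\|^2 .
$$

Hence $w=x+s$ is a coordinate system on $\mathcal M$, and $x-s=Uw+r$ with $U$ orthogonal. Thus $\mathcal M$ consists of the points $z(w)=(x(w),s(w))$, where

$$
x(w)=\tfrac12\big((I+U)w+r\big),\qquad s(w)=\tfrac12\big((I-U)w-r\big).\tag{3.1}
$$

We call $(U,r)$ the *code* of $\mathcal M$.

**Lemma 2** *The pairs $(\bar x,\bar s)$ that satisfy (2.1) for some $y$ form a skew set $\mathcal M_0$ containing $(\bar e,\bar e)$. Its code, and $y$ as an affine function of $w$, have rational coefficients of $O(L)$ bits. They can be computed in $\tilde O(N^\omega L)$ bit operations.*

**Proof:**
Add the equations $\bar x+\bar s=w$ to (2.1). This gives a square integer system. For a vector in its kernel, (2.2) and $\Delta\bar x=-\Delta\bar s$ give $\Delta\bar x=\Delta\bar s=0$. Then $A^*\Delta y=0$, so $\Delta y=0$. The system is therefore nonsingular, and the claims follow from (2.2) and (A3). □

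**Definition 2** *A* scaling *is a pair $h=(\Gamma,\sigma)$, where $\Gamma$ is a product of quadratic representations and $\sigma\ge1$. It acts by*

$$
h(x,s):=(\sigma\Gamma x,\ \sigma\Gamma^{-*}s).
$$

*It has* size *at most $\beta$ if $\|\Gamma\|,\|\Gamma^{-1}\|,\sigma\le2^\beta$, and $\sigma$ and all entries of $\Gamma$ are integer multiples of $2^{-\beta}$.*

Scalings compose by $(\Gamma_1,\sigma_1)(\Gamma_2,\sigma_2)=(\Gamma_1\Gamma_2,\sigma_1\sigma_2)$, and their size bounds add. They and their inverses map skew sets to skew sets. We always store scalings exactly and codes approximately.

The next lemma shows that the precision lost in rescaling a code is governed by the size of the scaling. No condition number of the data enters.

**Lemma 3** *There is an absolute integer constant $C_0\ge1$ with the following property. Let $\beta\ge2+\log_2N$, let $h$ have size at most $\beta$, and let $\mathcal M$ have code $(U,r)$ with $\|r\|\le2^\beta$. From a $(p+C_0\beta)$-approximation of this code, one can compute a $p$-approximation of the code of $h^{-1}\mathcal M$ in $\tilde O(N^\omega(p+\beta))$ bit operations.*

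**Proof:**
Put $T_\pm:=\Gamma^{-1}(I+U)\pm\Gamma^*(I-U)$. By (3.1), the point $(\tilde x,\tilde s)=h^{-1}z(w)$ satisfies

$$
2\sigma(\tilde x\pm\tilde s)=T_\pm w+(\Gamma^{-1}\mp\Gamma^*)r .
$$

The vectors $\Gamma^{-1}(I+U)w$ and $\Gamma^*(I-U)w$ have inner product $\|w\|^2-\|Uw\|^2=0$. Therefore

$$
\|T_+w\|^2\ge2^{-2\beta}\big(\|(I+U)w\|^2+\|(I-U)w\|^2\big)=2^{2-2\beta}\|w\|^2,
$$

and $\|T_+^{-1}\|\le2^\beta$. The new code is

$$
\tilde U=T_-T_+^{-1},\qquad
\tilde r=\frac1{2\sigma}\Big[(\Gamma^{-1}+\Gamma^*)r-\tilde U(\Gamma^{-1}-\Gamma^*)r\Big].\tag{3.2}
$$

These formulas contain a fixed number of sums, products and inversions. All operands and all inverses have norm at most $2^{O(\beta)}$, and $N\le2^\beta$. So there is an absolute constant $C$ such that an entrywise error $\eta\le2^{-C\beta}$ in $(U,r)$ changes (3.2) by at most $2^{C\beta}\eta$.

Take $C_0\ge C+1$. The input error then contributes at most $2^{-p-2}$. By (A1) and (A2), we can evaluate (3.2) on the approximate code, with a further error of at most $2^{-p-2}$, in the stated time. Rounding to the nearest multiple of $2^{-p}$ finishes the computation. □

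**Corollary 1** *Let $h$ have size at most $\beta$, where $\beta\ge2+\log_2N$. Let $\tilde z$ be the point of $h^{-1}\mathcal M_0$ with a given coordinate vector $w$, whose entries are $O(\beta)$-bit dyadic numbers. A $p$-approximation of the solution of (2.1) with $(\bar x,\bar s)=h\tilde z$ can be computed in $\tilde O(N^\omega(p+\beta+L))$ bit operations.*

**Proof:**
The code of $\mathcal M_0$ has $r=-2Ue$, so $\|r\|\le2^\beta$. Use Lemmas 2 and 3 to approximate the code of $h^{-1}\mathcal M_0$ to $p+O(\beta+L)$ bits. Then evaluate (3.1), apply $h$, and recover $y$ by Lemma 2. These maps magnify errors by at most $2^{O(\beta+L)}$. □

## 4 The recursive scheme

We separate the choice of a single step from the management of precision.

**Definition 3** *Let $a\ge2+\log_2N$ be an integer, and let $\mathcal C$ be a class of skew sets whose codes satisfy $\|r\|\le2^a$. A* step rule *for $\mathcal C$, with word length $a$ and factor $\sigma$, is an algorithm with the following property. Given any $a$-approximation of the code of a set $\mathcal M\in\mathcal C$, it returns a scaling $h=(\Gamma,\sigma)$ of size at most $a$ such that $h^{-1}\mathcal M\in\mathcal C$.*

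The conclusion concerns the exact set $\mathcal M$, although the rule sees only an approximation. For this reason rounding errors will not accumulate.

Put $p_k:=a+C_0a(k-1)$. The procedure $\mathrm{Advance}(k)$ receives a $p_k$-approximation of the code of a set $\mathcal M\in\mathcal C$ and acts as follows.

1. If $k=1$, apply the step rule and return its answer. Otherwise set $k_1:=\lfloor k/2\rfloor$ and $k_2:=k-k_1$.
2. Round the input to a $p_{k_1}$-approximation and call $\mathrm{Advance}(k_1)$ on it. Let $h_1$ be the result.
3. From the unrounded input, compute a $p_{k_2}$-approximation of the code of $h_1^{-1}\mathcal M$ by Lemma 3.
4. Call $\mathrm{Advance}(k_2)$ on this approximation. Let $h_2$ be the result, and return $h_1h_2$.

**Theorem 1** *$\mathrm{Advance}(k)$ returns a scaling $h=(\Gamma,\sigma^k)$ of size at most $ka$ with $h^{-1}\mathcal M\in\mathcal C$. It uses $k$ calls of the step rule and $\tilde O(N^\omega ka)$ other bit operations.*

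**Proof:**
We use induction on $k$. The case $k=1$ is Definition 3.

Let $k>1$. Step 2 is valid because $p_{k_1}<p_k$. It gives a scaling $h_1$ of size at most $k_1a$ with $h_1^{-1}\mathcal M\in\mathcal C$. Since

$$
p_{k_2}+C_0k_1a=p_k,
$$

Lemma 3 applies in Step 3. Step 4 then gives $h_2$ of size at most $k_2a$ with

$$
(h_1h_2)^{-1}\mathcal M=h_2^{-1}(h_1^{-1}\mathcal M)\in\mathcal C .
$$

By Lemma 3 and (A1), the work outside the two recursive calls is $\tilde O(N^\omega ka)$. The recursion has $O(\log k)$ levels, and the arguments of the calls on any one level sum to at most $k$. □

## 5 Two step rules

### 5.1 A short step

Call a skew set *centered* if its code satisfies $\|Ue+r/2\|\le1/8$. Since $\|Ue\|=\sqrt{\bar\nu}$, this implies $\|r\|\le4N$.

For any point $(x,s)$ of a skew set we have $2Ue+r=(x-s)-U(x+s-2e)$. Hence

$$
\|Ue+r/2\|\le\|x-e\|+\|s-e\|.\tag{5.1}
$$

In particular, $\mathcal M_0$ is centered.

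**Lemma 4** *Let $\sigma:=1+2^{-j}$, where $j$ is the integer with $8\sqrt{\bar\nu}\le2^j<16\sqrt{\bar\nu}$. The centered sets have a step rule with word length $O(\log N)$ and factor $\sigma$, which takes $\tilde O(N^2)$ bit operations.*

**Proof:**
Let

$$
d:=Ue+\frac r{2\sigma}=\frac1\sigma\Big(Ue+\frac r2\Big)+\Big(1-\frac1\sigma\Big)Ue .
$$

Then $\|d\|\le1/4$. Taking $w=2\sigma e$ in (3.1) shows that $\mathcal M$ contains the point $(\sigma(e+d),\sigma(e-d))$.

The rule computes a dyadic vector $\hat d$ with $O(\log N)$-bit entries and $\|\hat d-d\|\le0.01$. It returns

$$
h:=(Q(g),\sigma),\qquad g:=e+\hat d/2 .
$$

We have $\|\hat d\|\le0.26$, so the eigenvalues of $g$ lie in $[0.87,1.13]$. Thus $h$ has size $O(\log N)$.

The set $h^{-1}\mathcal M$ contains the pair $\tilde x=Q(g)^{-1}(e+d)$, $\tilde s=Q(g)(e-d)$. Since $g$ is a function of $\hat d$,

$$
\tilde x-e=-\tfrac14\hat d^{\,2}g^{-2}+Q(g)^{-1}(d-\hat d),\qquad
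\tilde s-e=-\tfrac14\big(3\hat d^{\,2}+\hat d^{\,3}\big)-Q(g)(d-\hat d).
$$

Consequently

$$
\|\tilde x-e\|+\|\tilde s-e\|\le(0.34+0.82)(0.26)^2+(1.33+1.28)(0.01)<\tfrac18 .
$$

By (5.1), $h^{-1}\mathcal M$ is centered. □

**Theorem 2** *Let $\mu\ge2$ be a power of two and let $p\ge0$ be an integer. For every instance satisfying Assumption 1, a $p$-approximation of a $\mu$-point with $\langle\bar x,\bar s\rangle\le2\bar\nu\mu$ can be computed deterministically in*

$$
\tilde O\big(N^\omega(\sqrt\nu\,\ln\mu+L+p)\big)
$$

*bit operations.*

**Proof:**
Let $k$ be the least integer with $\frac{63}{64}\sigma^{2k}\ge\mu$. Then $k=O(\sqrt\nu\ln\mu)$ and $\sigma^{2k}\le2\mu$. We can find $k$ by bisection within the stated time.

Run $\mathrm{Advance}(k)$ on $\mathcal M_0$ with the rule of Lemma 4. It returns $h=(\Gamma,\sigma^k)$ such that $h^{-1}\mathcal M_0$ is centered. The point of this set with $w=2e$ is $(e+d,e-d)$, where $\|d\|\le1/8$. Its image in $\mathcal M_0$ is

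$$
\bar x=\sigma^k\Gamma(e+d),\qquad\bar s=\sigma^k\Gamma^{-*}(e-d).
$$

Comparing eigenvalues gives $e\mp d\succeq\frac{63}{64}(e\pm d)^{-1}$. Hence $\bar s\succeq\mu\bar x^{-1}$ and $\bar x\succeq\mu\bar s^{-1}$. Also,

$$
\langle\bar x,\bar s\rangle=\sigma^{2k}(\bar\nu-\|d\|^2)\le2\bar\nu\mu .
$$

The cost follows from Lemma 2, Theorem 1 and Corollary 1. □

### 5.2 A long step for linear programming

In this subsection $K=R^n_+$. We remove the factor $\sqrt\nu$ by handing each step to an arbitrary low-accuracy solver.

A *coarse program* of order $q$ is a feasible problem

$$
\max\{\langle f,u\rangle:\ Hu\le d,\ u\in[0,1]^q\}
$$

with at most $q$ rows in $H$, whose data lie in $[-1,1]$ and have $O(\log q)$ bits. It comes with a tolerance $q^{-O(1)}$. To *solve* it is to find a point of the box that is feasible and optimal to within the tolerance. We allow any fixed exponent in the tolerance.

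Index the $2N$ coordinates of $z=(x,s)$ by $i$, and let $i'$ be the index complementary to $i$. Put $W:=64N$. Call a skew set *balanced* if it contains a point $u$ with

$$
u_iu_{i'}=1,\qquad1/W\le u_i\le W\qquad\text{for all }i .
$$

Such a set has $\|r\|\le3\sqrt N\,W$, and $\mathcal M_0$ is balanced.

The rule below uses a known property of the central path: it maximizes every coordinate over a level set of the gap, up to a factor $O(N)$ (see [26, 1]).

**Lemma 5** *The balanced sets have a step rule with word length $O(\log N)$ and factor 2. It solves $O(\log N)$ coarse programs of order $O(N)$ and takes $\tilde O(N^2)$ other bit operations.*

**Proof:**
*The target.* Since $\mathcal M$ is a skew set, every $z\in\mathcal M$ satisfies

$$
\sum_iz_i/u_i=\langle x,s\rangle+N.\tag{5.2}
$$

Hence the function $\sum_{i\le N}[x_is_i/4-\ln(x_is_i)]$ has compact level sets in the positive part of $\mathcal M$. Let $v$ be a minimizer.

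At $v$, consider the map that sends a direction of $\mathcal M$ to $(s_i\Delta x_i+x_i\Delta s_i)_{i\le N}$. For a direction in its kernel, the products $\Delta x_i\Delta s_i$ are nonpositive and sum to zero, so the direction vanishes. The map is therefore onto, and stationarity gives $v_iv_{i'}=4$ for all $i$.

Put $V:=5NW$. From (5.2) we get $v_i\le V$, and hence $v_i\ge4/V$. In the same way as (5.2),

$$
\sum_iz_i/v_i=N+\tfrac14\langle x,s\rangle\qquad(z\in\mathcal M).\tag{5.3}
$$

*The programs.* By (3.1), $\langle x(w),s(w)\rangle=-\frac12\langle Uw,r\rangle-\frac14\|r\|^2$, which is affine in $w$. For each power of two $\theta\in[1/(8NV),V]$, consider the linear program

$$
\max_{w,t}\Big\{\sum_it_i:\ \ z(w)\ge t,\ \ \langle x(w),s(w)\rangle\le8N,\ \ w\in[0,2V]^N,\ \ t\in[0,\theta]^{2N}\Big\}.\tag{5.4}
$$

It is feasible, with $z(w)=v$ and $t=0$. Put $\delta:=1/(100NV)$.

Form (5.4) from the approximate code, and enlarge the right-hand sides by a bound on the resulting error. Every feasible point of the exact program then remains feasible. Scaling rows and variables by factors $N^{O(1)}$ gives a coarse program.

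With a sufficiently large word length $O(\log N)$, solving this coarse program yields a pair $(w,t)$ in the boxes that is feasible and optimal for the exact program (5.4) to within $\delta$. We evaluate $z(w)$ to within $\delta$ in each coordinate. Let $\zeta_i$ be the largest value obtained for coordinate $i$, over all $\theta$. We claim that

$$
\frac{v_i}{64N}\le\zeta_i\le4Nv_i.\tag{5.5}
$$

*The upper bound.* Each returned point has $z(w)\ge-\delta$ and gap at most $8N+\delta$. By (5.3) and $v_j\ge4/V$,

$$
\zeta_i/v_i\le3N+\delta/4+(2N+1)\delta V/4\le4N .
$$

*The lower bound.* Fix $i$, and take the value of $\theta$ with $v_i/(32N)<\theta\le v_i/(16N)$. Let $(w,t)$ be the pair returned for it. With $\eta:=1/(8N)$, define

$$
z^+:=(1-\eta)z(w)+\eta v,\qquad t^+_i:=\theta,\qquad t^+_j:=(1-\eta)t_j\quad(j\ne i).
$$

Since $\eta v_j\ge\delta$, we have $z_j^+\ge t_j^+$ for $j\ne i$. Also $z_i^+\ge2\theta-\delta\ge\theta$. The gap at $z^+$ is at most $(1-\eta)(8N+\delta)+4N\eta\le8N$, and the box constraints hold.

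So this pair is exactly feasible in (5.4), and its objective value exceeds that of $(w,t)$ by at most $\delta$. Thus

$$
\delta\ge\theta-t_i-2N\eta\theta=\tfrac34\theta-t_i .
$$

As $\delta\le\theta/12$, we get $\zeta_i\ge\frac34\theta-3\delta\ge\theta/2$. This proves (5.5).

*The scaling.* For $i\le N$, choose a power of two $\gamma_i$ with $\zeta_i\le2\gamma_i<2\zeta_i$. Return $h:=(\operatorname{diag}(\gamma_i),2)$, which has size $O(\log N)$.

The point $h^{-1}v$ has coordinates $\tilde x_i=v_i/(2\gamma_i)$ and $\tilde s_i=1/\tilde x_i$. By (5.5), $1/(8N)\le\tilde x_i\le64N$. Hence $h^{-1}\mathcal M$ is balanced. □

## 6 Generating the output: solutions and strong detectors

An *$\epsilon$-solution* is a rational triple $(x,y,s)$ with $x,s\in\operatorname{int}K$ for which

$$
\|Ax-b\|,\qquad\|A^*y+s-c\|,\qquad|\langle c,x\rangle-\langle b,y\rangle|,\qquad\langle x,s\rangle
$$

are all at most $\epsilon$.

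A *strict certificate of primal infeasibility* is a vector $y$ with $(-A^*y;\langle b,y\rangle)\in\operatorname{int}\bar K$. A *strict certificate of dual infeasibility* is a vector $x$ with $Ax=0$ and $(x;-\langle c,x\rangle)\in\operatorname{int}\bar K$. In both cases, the *margin* of the certificate is the smallest eigenvalue of this element of $\bar K$, divided by its trace.

The measures $\rho_p$ and $\rho_d$ of [19, Section 7] bound the best margins from below. Indeed, for our starting point, the analytic center used there is at most $\bar e/\rho_p$ (respectively $\bar e/\rho_d$), and its inverse is a certificate of trace $\bar\nu$. So the theorem below also holds with $\rho=\rho_p/\bar\nu$ or $\rho=\rho_d/\bar\nu$.

**Theorem 3** *Under Assumption 1, each of the following tasks can be carried out deterministically in $\tilde O\big(N^\omega\sqrt\nu\,(L+T)\big)$ bit operations, without knowledge of $R$ or $\rho$.*

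1. *Find an $\epsilon$-solution, where $0<\epsilon<1$, if (P) and (D) have optimal solutions with zero gap and $1+\operatorname{tr}x^*+\operatorname{tr}s^*\le R$. Here $T=\ln(R/\epsilon)$.*
2. *Find an exact rational strict certificate of primal infeasibility, if a certificate with margin $\rho$ exists. Here $T=\ln(1/\rho)$.*
3. *Find an exact rational strict certificate of dual infeasibility, if a certificate with margin $\rho$ exists. Here $T=\ln(1/\rho)$.*

**Proof:**
Apply Theorem 2 for $\mu=2,2^2,2^4,2^8,\dots$. By Lemma 1, each exact point has $\operatorname{tr}\bar x+\operatorname{tr}\bar s\le3\bar\nu\mu$. By Definition 1, it follows that $\bar x,\bar s\succeq\bar e/(3\bar\nu)$. Thus a precision $p=O(L)$ keeps the approximation inside the cones and changes (2.1) by at most 1. We mark the approximation by primes.

After each run we form a candidate and test it exactly. The test costs $\tilde O(N^2(L+\ln\mu))$. In particular, fraction-free elimination checks a matrix block of order $q$ with $\beta$-bit entries in $\tilde O(q^4\beta)$ bit operations, and the sum of $q^4$ over the blocks is $O(N^2)$. Since $\ln\mu$ doubles in each run, it suffices to show that the test succeeds once $\ln\mu$ exceeds a constant multiple of $L+T$.

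1. The optimal pair gives a recession direction with $\tau^*=1$ and $\kappa^*=0$. By (2.3), $\tau\ge\mu/R$ and $\kappa\le R$. Take the candidate $(x',y',s')/\tau'$. By (2.1) and $\langle x,s\rangle\le2\bar\nu\mu$, its four errors are at most $2^{O(L)}R^2/\mu$ when $\mu\ge2R$.

2. A certificate $y^*$, normalized to trace 1, gives a recession direction with $\bar x^*=0$ and $\bar s^*\succeq\rho\bar e$. By (2.3), $\operatorname{tr}\bar x\le1/\rho$ and $\bar s\succeq\mu\rho\bar e$. The last two equations of (2.1) now give

$$
(-A^*y';\langle b,y'\rangle)\succeq\big(\mu\rho-2^{O(L)}/\rho\big)\bar e .
$$

So $y'$ itself is a strict certificate when $\mu\ge2^{O(L)}/\rho^2$.

3. A normalized certificate $x^*$ gives the recession direction $y^*=0$, $\bar x^*=(x^*;0)$, $\bar s^*=(0;-\langle c,x^*\rangle)$. By (2.3),

$$
\operatorname{tr}s+\tau\le1/\rho,\qquad x\succeq\mu\rho e,\qquad\kappa\ge\mu\rho .
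$$

By (2.1) and Assumption 1, $\|Ax'\|$ and $\|y'\|$ are at most $2^{O(L)}/\rho$. Use (A3) to compute $x'':=x'-A^*(AA^*)^{-1}Ax'$ exactly. Then $Ax''=0$, and the third equation of (2.1) gives

$$
(x'';-\langle c,x''\rangle)\succeq\big(\mu\rho-2^{O(L)}/\rho\big)\bar e .
$$

So $x''$ is a strict certificate when $\mu\ge2^{O(L)}/\rho^2$. □

Khachiyan's well-known repeated-squaring example shows that the exponent of $\ln(1/\rho)$ cannot be lowered.

**Proposition 1** *For no $\eta>0$ can task 2 be carried out in $\mathrm{poly}(N,\ell)\,(\ln\frac1\rho)^{1-\eta}$ bit operations, if the output is a vector of fractions with numerators and denominators written in binary.*

**Proof:**
Let $k\ge2$ and $y=(y_0,\dots,y_k)$. Put $c=0$ and $\langle b,y\rangle=y_1-2y_0$, and let $-A^*y$ consist of the blocks

$$
\begin{pmatrix}y_0&y_i\\y_i&y_{i+1}\end{pmatrix},\qquad1\le i<k .
$$

Here $N=O(k)$ and $\ell=2$. The vector with $y_0=1$, $y_1=4$ and $y_{i+1}=2y_i^2$ makes every eigenvalue at least $1/3$. So it is a certificate with $\ln(1/\rho)=O(2^k)$.

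On the other hand, every certificate has $y_0>0$, $y_1/y_0>2$ and $y_{i+1}/y_0\ge(y_i/y_0)^2$. Thus $y_k/y_0>2^{2^{k-1}}$, and the output has $\Omega(2^k)$ bits. □

## 7 Exact solution of linear programs

Let $K=R^n_+$. To *solve* (P) *exactly* means to return one of the following, in rational numbers:

- optimal solutions of (P) and (D);
- a Farkas certificate that (P) is infeasible;
- a feasible point and a ray along which the objective is unbounded.

**Theorem 4** *Every linear program satisfying Assumption 1 can be solved exactly*

1. *deterministically, in $\tilde O(N^{\omega+1/2}L)$ bit operations;*
2. *by solving $O(L\log N)$ coarse programs of order $O(N)$ and performing $\tilde O(N^\omega L)$ other bit operations.*

**Proof:**
Let $\mu=2^{CL}$, with $C$ a sufficiently large absolute integer constant. We first compute a $\mu$-point to within 1 in each coordinate. For part 1, Theorem 2 does this.

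For part 2, let $k=O(L)$ be the least integer with $4^k\ge4W^2\mu$. Run $\mathrm{Advance}(k)$ on $\mathcal M_0$ with the rule of Lemma 5, and let $h$ be the result. The set $h^{-1}\mathcal M_0$ is balanced, so for this set the system $z(w)\ge1/W$, $w\in[0,2W]^N$, is feasible. One more coarse program finds a vector $w$ with $O(\log N)$-bit entries for which the exact point satisfies $z(w)\ge1/(2W)$. All complementary products of $hz(w)$ are then at least $\mu$, so it is a $\mu$-point. Corollary 1 approximates it.

It remains to round, for which we adapt the termination technique of [27, 28]. Write $z=(\bar x,\bar s)$, and let $S$ be the set of indices $i$ such that $z_i^*>0$ for some recession direction. By the Goldman–Tucker theorem [10], $S$ contains exactly one index from each complementary pair.

Each extreme ray of the recession cone has an integer generator with entries at most $2^{O(L)}$. Summing at most $2N$ of these gives a direction with $z_i^*\ge1$ on $S$ and $\sum_iz_i^*\le R_0$, where $R_0=2^{O(L)}$ is an explicit bound. By (2.3),

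$$
z_i\ge\mu/R_0\quad(i\in S),\qquad z_i\le z_iz_{i'}^*\le R_0\quad(i\notin S).
$$

For large $C$, we can therefore read $S$ from the approximation $(y',z')$.

Let $Z$ be the integer matrix of the homogeneous version of (2.1), together with the equations $z_i=0$ for $i\notin S$. Then $\|Z(y',z')\|\le2^{O(L)}$, with a constant independent of $C$.

Use (A3) to find a maximal nonsingular submatrix of $Z$. Change the variables of its columns so that its rows hold exactly. The other rows are linear combinations of these, so they also hold. The change is at most $2^{O(L)}$, again independently of $C$. Thus for large $C$ the coordinates in $S$ remain positive, and we have an exact recession direction with support $S$.

If this direction has $\tau>0$, then $\kappa=0$, and division by $\tau$ gives optimal solutions. Otherwise $\kappa>0$, $Ax=0$, $A^Ty\le0$ and $\langle b,y\rangle>\langle c,x\rangle$. If $\langle b,y\rangle>0$, then $y$ proves that (P) is infeasible. If not, then $x$ is a ray with $\langle c,x\rangle<0$. A second run with $c=0$ then returns either a feasible point or a proof that (P) is infeasible. □

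Our last statement is the only one that depends on the following result of Ghadiri, Peng and Vempala [8].

> Consider a standard-form linear program with $q$ variables. Suppose that its data have $O(\log\chi)$ bits and that the Gram matrix of its rows has condition number at most $\chi$. Suppose that all feasible points have norm at most $R$, and that some feasible point has all coordinates at least $r$. Then a nonnegative point whose residual and objective error are at most $\epsilon$ can be found in
> $$\tilde O\Big(\big(q^{\omega}+q^{2.5-\alpha/2}+q^{2+1/6}\big)\log^2\frac{\chi R}{\epsilon r}\Big)$$
> bit operations, where $\alpha$ is an admissible dual exponent of matrix multiplication.

One may take $\omega=2.38$ and $\alpha=0.31$, so that the first factor is $O(q^{2.38})$.

**Corollary 2** *Every linear program satisfying Assumption 1 can be solved exactly in $\tilde O(N^{2.38}L)=\tilde O(N^{3.38}\ell)$ bit operations.*

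**Proof:**
Take a coarse program with tolerance $\epsilon=q^{-O(1)}$. Relax the inequalities $Hu\le d$ by $\epsilon/2$, and add slack variables to them and to the bounds $u\le1$.

The resulting matrix contains an identity block, so its Gram matrix has condition number $q^{O(1)}$. All feasible points have norm $q^{O(1)}$. Moving a feasible point of the coarse program a fraction $\epsilon/(4q)$ of the way to the center of the box makes all variables at least $\epsilon/(8q)$.

Apply the quoted result with accuracy $\epsilon/q^{O(1)}$, and truncate $u$ to the box. This solves the coarse program in $\tilde O(q^{2.38})$ bit operations. Now use part 2 of Theorem 4. □
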